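# The stability margin sets the limit of function approximation in idealized rank-2 excitatory-inhibitory spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-2 excitatory-inhibitory (EI) spiking networks can approximate nonlinear functions by holding their readout near the crossing of two convex threshold boundaries. In this picture, accuracy comes from the number of neurons, and the finite size of spikes only adds error. Here we determine how accurate these networks can become when spikes are put to use. We consider the noise-free model with constant inputs, instantaneous synapses and priority for inhibition. We measure stability by the relative gap $\mu$ between the inhibitory and excitatory slopes.

With $N$ neurons and $d$ inputs, the worst-case error over targets with bounded second derivatives is at least of order $\mu N^{-2/d}$. If the neuron furthest above threshold fires first within each population, this bound is attained for all $\mu\le 1/2$ and $N\ge d+8$. Spikes therefore improve on the boundary crossing by a factor of order $\mu$, and by no more. Under the same firing rule, $d+8$ neurons approximate any continuous target with values in $[1,2]$ arbitrarily well as $\mu\to0$, whereas fewer than $d$ cannot. These constructions use finely tuned weights and very long bursts. For targets with $s$ bounded derivatives, error $\varepsilon$ can also be reached with $O(\log(1/\varepsilon))$-bit weights, a margin of order $\varepsilon$ and $O(\varepsilon^{-d/s})$ neurons. At that precision, this size is optimal up to a logarithm.

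## 1 Introduction

Neural circuits communicate through discrete spikes, but their computations are usually explained by quantities from which the spikes have been averaged away. It is rarely clear how much computational power is lost in this step. To find out, one needs a model in which the averaged description and the spiking dynamics can both be analyzed.

Podlaski and Machens (2024) provide such a model. Building on spike-coding networks (Boerlin et al., 2013; Calaim et al., 2022), they describe an excitatory and an inhibitory population by two convex boundaries in a two-dimensional latent space. If the inhibitory boundary is steeper and spikes are small, activity settles near the crossing of the boundaries. The crossing can trace any difference of two convex piecewise-linear functions, which makes the network a universal approximator.

This result leaves two questions. First, finer approximations use more neurons, although the theory is meant for small networks. Is this growth necessary? Second, the slope condition enters only as a requirement for stability. Does the amount by which it holds affect what can be computed?

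We show that the two questions have a common answer in their noise-free model with instantaneous synapses. We first prove that the worst-case error is at least of order $\mu N^{-2/d}$, where $\mu$ is the margin in the slope condition (Theorem 1). This bound concerns the actual spiking dynamics, with spikes of any size. Next, we fix a greedy rule for the firing order within each population. Under this rule, $d+8$ neurons are universal (Theorem 2), and the lower bound is attained for all $N\ge d+8$ and $\mu\le1/2$ (Theorem 3). Finally, we show that sufficiently smooth targets retain a polynomial saving in neurons when weights have only logarithmically many bits (Theorem 4).

We make no claims about noise or delays. These limitations, and the relation to earlier work, are taken up in the Discussion.

## 2 The stability margin bounds the accuracy of the rank-2 EI network

### 2.1 Spikes come in instantaneous bursts

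We use the network of Podlaski and Machens (2024, Section 2.6), with a constant input $x\in X=[0,1]^d$. We write $u=y^E\ge0$ and $v=-y^I\ge0$ for its two latent variables. The distance of neuron $i$ above threshold, which we call its *excess*, is

$$V_i-T_i=g_i\big(a_i(x)+\gamma_i u-v\big).\tag{1}$$

Here $a_i$ is affine, $g_i>0$ is the neuron's *gain*, and $\gamma_i>0$ is its *slope*. The two encoding weights are thus $g_i\gamma_i$ and $g_i$. Each population contains at least one neuron.

While all excesses are negative, the latents leak according to $\dot u=-u$ and $\dot v=-v$. Otherwise, neurons with non-negative excess fire one at a time, with no time elapsing, until all excesses are negative again. We call this sequence of spikes a *burst*. An excitatory spike adds the neuron's decoder $D_i>0$ to $u$, and an inhibitory spike adds $D_i>0$ to $v$. An excitatory neuron may fire only if no inhibitory neuron can.

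The original description leaves open which neuron fires when several in the same population could. Theorem 1 holds for every such choice. All other results assume the **greedy rule**: within a population, the neuron with the largest excess fires, and exact ties go to the largest index.

The two boundaries are $v=\Phi_E(x,u)$ and $v=\Phi_I(x,u)$, where $\Phi_E$ and $\Phi_I$ are the maxima of $a_i(x)+\gamma_iu$ over the respective populations. Let $\alpha$ be the smallest inhibitory slope and $\beta$ the largest excitatory slope. We define the *stability margin* as

$$1-\beta/\alpha.$$

It is positive exactly when the slope condition of Podlaski and Machens holds for every pair of an excitatory and an inhibitory neuron. Their construction has margin $1/2$. We only consider positive margins, for which the boundaries cross at a unique point,

$$u^*(x)=\max_{j\in E}\,\min_{i\in I}\frac{a_j(x)-a_i(x)}{\gamma_i-\gamma_j}.\tag{2}$$

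An excitatory spike requires $\Phi_I<v\le\Phi_E$, and hence $u<u^*$. An inhibitory spike requires $v\le\Phi_I$. Both latents therefore stay bounded, and any bounded time interval contains finitely many spikes.

Since $u$ is non-negative, we normalize targets to $f:X\to[1,2]$. The *error* of a network is

$$\sup_{x\in X}\ \sup_{u(0),v(0)\ge0}\ \limsup_{t\to\infty}|u(t)-f(x)|.$$

It includes all fluctuations caused by spikes, and it involves no averaging over time or trials.

### 2.2 An accurate readout constrains the boundary crossing

**Lemma 1.** *If a network has margin at least $\mu$ and error less than $\varepsilon<1$, then*

$$f-\varepsilon\ \le\ u^*\ \le\ f-\varepsilon+2\varepsilon/\mu\qquad\text{on }X.$$

**Proof.** Fix $x$ and a trajectory, and put $u_\pm=f(x)\pm\varepsilon$. From some time on, $u$ stays in $[u_-,u_+]$. This includes its values within bursts, where it is monotone. Since $u_->0$, excitatory spikes continue to occur. They require $u<u^*$, which proves the first inequality.

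Consider a late burst that contains an excitatory spike. It is entered from the subthreshold region, so $v\ge\Phi_E(x,u_-)$ at its start, and therefore throughout. An excitatory spike increases the excess of the neuron that fired it, so the burst must also contain an inhibitory spike. At that spike, $v\le\Phi_I(x,u_+)$. Consequently,

$$\Phi_E(x,u_-)\le\Phi_I(x,u_+).$$

If $u^*\le u_+$, there is nothing more to prove. Otherwise, we subtract both sides from $\Phi_E(x,u^*)=\Phi_I(x,u^*)$ and obtain $\alpha(u^*-u_+)\le\beta(u^*-u_-)$. This rearranges to $(1-\beta/\alpha)(u^*-u_-)\le2\varepsilon$. ∎

### 2.3 The crossing follows a convex target only coarsely

Let $x_c$ be the center of $X$, and consider the target

$$f_0(x)=1+\frac{|x-x_c|^2}{2d}.$$

**Theorem 1.** *For any decoders and any firing order within populations, a network with at most $N$ excitatory neurons and margin at least $\mu$ has error at least $\mu N^{-2/d}/(16d)$ on $f_0$.*

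**Proof.** Let $m=\lfloor N^{1/d}\rfloor$. The grid of spacing $1/m$ in $X$ has more than $N$ points, so two of them, $x$ and $x'$, share a maximizing index $j$ in Eq. (2). For fixed $j$, the inner minimum is concave. At the midpoint $\bar x$, we therefore have $u^*(\bar x)\ge(u^*(x)+u^*(x'))/2$. In contrast,

$$f_0(\bar x)=\frac{f_0(x)+f_0(x')}2-\frac{|x-x'|^2}{8d}.$$

The values of $u^*-f_0$ thus span an interval of length at least $N^{-2/d}/(8d)$. By Lemma 1, this length is at most $2\varepsilon/\mu$ for every $\varepsilon<1$ that exceeds the error. An error of at least one satisfies the bound trivially. ∎

The proof also shows that the crossing itself misses $f_0$ by at least $N^{-2/d}/(16d)$, whatever the margin. At a fixed margin, no choice of decoders improves on this order. What remains open is the factor $\mu$.

## 3 Bursts can compute what the crossing cannot

### 3.1 Two neurons already leave the crossing

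We begin with a single input and one neuron per population, so that no rule within populations is needed. Let $c=1+5x$, and let $\mu$ be small. The inhibitory neuron has excess $w=c+u-v$ and decoder $4\mu$. The excitatory neuron has excess $w+\mu(3-u)$ and decoder $\mu^2$. The margin is $\mu$, and the crossing is constant, $u^*=3$.

Once $u<3$, each burst raises $u$ by $\mu(3-u)+O(\mu^2)$ and ends with one inhibitory spike. At that point, $v-(1-\mu)u$ exceeds its threshold value $c+3\mu$ by $\mu(1+u)+O(\mu^2)$. The leak removes this surplus by shrinking both latents. From one burst to the next, we obtain

$$u\ \mapsto\ u+\mu\Big[3-u-\frac{u(1+u)}{c}\Big]+O(\mu^2).$$

On $[0,3]$, the bracket has slope between $-8$ and $-1$, so $u$ settles within $O(\mu)$ of its root. This root is a nonlinear function of $x$ that rises from 1 to 2. When the boundaries are almost parallel, small bursts can thus hold the readout far from the crossing.

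### 3.2 A burst can compare the readout with the target

To control this effect, we give a group of inhibitory neurons almost equal slopes, so that they respond to a single variable $w$. We stagger their thresholds and let their gains increase. The greedy rule then assigns each neuron its own interval of $w$. A spike translates $w$ downwards, and an excitatory spike wraps it back up when it becomes negative. A burst can therefore iterate a piecewise translation of a circle. We use this iteration to ask whether $u$ has reached $f(x)$.

**Definition.** A *comparator* with $L$ zones consists of an integer $H$ and affine functions

$$\tfrac12=b_1<b_2(x,u)<\dots<b_L(x,u)<b_{L+1}=H\qquad\text{on }X\times[0,3].$$

Each zone $[b_l,b_{l+1})$ carries either an integer shift $\sigma_l$ or one of the answers *low* and *high*. A *round* starts from any $\omega\in[\frac12,1)$. It adds the shift of the current zone to $\omega$, modulo $H$, until it reaches an answer. The input $x$ is fixed, but $u$ may change between steps.

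We call this a $(\zeta,\eta)$-*comparator for $f$* if two conditions hold.

1. All rounds end within some fixed number $S$ of steps.
2. For each $x$ there are at most $d$ intervals of length at most $\eta$, called *blind spots*, with the following property. Suppose that the values of $u$ during a round lie in an interval $U$ that avoids the blind spots. Then the answer is low if $U\subset[0,f(x)-\zeta]$, and high if $U\subset[f(x)+\zeta,3]$.

Within a burst, our network alternates between rounds and small increases of $u$. After $d+1$ high answers, at least one of which is reliable, it fires a large inhibitory spike. The readout then decays slightly, and the process repeats. The boundaries only have to supply a rough ceiling $\bar u(x)$ above the target.

We say that $\bar u=q-p$ has *$n$ pieces* if $p=\max_{k\le n}p_k$ and $q=\max_{k\le n}q_k$ for affine functions $p_k,q_k$, and at every $x\in X$ some index attains both maxima.

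**Proposition 1.** *Let $f:X\to[1,2]$, $0<\varepsilon\le1$ and $0<\mu\le\frac12$. Put $\zeta=\varepsilon/4$ and $\eta=\mu\zeta/(8d+8)$. Suppose that $f$ has a $(\zeta,\eta)$-comparator with $L$ zones, and that some $\bar u$ with $n$ pieces satisfies*

$$f\le\bar u\le\min\Big\{3,\ f+\frac{\varepsilon}{100\mu}\Big\}.$$

*Then, under the greedy rule, some network with $n(L+5)$ neurons, of which $3n$ are excitatory, has margin at least $\mu$ and error at most $\varepsilon$.*

The parameters and the proof are given in Appendices A and B.

### 3.3 A network of $d+8$ neurons is a universal approximator

A comparator can store a whole table of target values in one threshold, and retrieve an entry by long division (Appendix C).

**Lemma 2.** *For all $\zeta,\eta\in(0,1)$, every continuous $f:X\to[1,2]$ has a $(\zeta,\eta)$-comparator with $d+3$ zones.*

**Theorem 2.** *Assume the greedy rule. For every continuous $f:X\to[1,2]$ and every $0<\varepsilon\le1$, some network with three excitatory and $d+5$ inhibitory neurons has margin at least $\varepsilon/100$ and error at most $\varepsilon$. Every network with fewer than $d$ neurons has error at least $1/(16d)$ on $f_0$.*

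**Proof.** For the first statement, apply Lemma 2 and Proposition 1 with $p=0$, $q=2$ and $\mu=\varepsilon/100$. With fewer than $d$ neurons, all $a_i$ are constant along some unit vector $e$. The inputs $x_c$ and $x_c+e/2$ then produce identical dynamics, while their targets differ by $1/(8d)$. ∎

For a single input, nine neurons therefore suffice at every accuracy. By Theorem 1, a margin of order $\varepsilon$ is the largest possible for a universal network of fixed size.

### 3.4 Spikes improve on the crossing by exactly the order of the margin

Let $\mathcal F$ be the set of $C^2$ functions $f:X\to[1,2]$ whose Hessian has operator norm at most one. Let $\mathcal E(N,\mu)$ be the supremum, over $f\in\mathcal F$, of the infimum of the error over networks with at most $N$ neurons and margin at least $\mu$.

**Theorem 3.** *Assume the greedy rule. There is a constant $C_d$ such that, for all $N\ge d+8$ and $0<\mu\le\frac12$,*

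$$\frac1{16d}\,\mu N^{-2/d}\ \le\ \mathcal E(N,\mu)\ \le\ C_d\,\mu N^{-2/d}.$$

**Proof.** Since $f_0\in\mathcal F$, the lower bound is Theorem 1.

For the upper bound, we build the ceiling from the convex decomposition used by Podlaski and Machens. The functions $|x|^2$ and $f+|x|^2$ have Hessian eigenvalues in $[1,3]$. Let $p$ and $q$ be the respective maxima of their tangent planes at the grid of spacing $1/m$.

A tangent plane at $\xi$ falls short at $x$ by between $|x-\xi|^2/2$ and $3|x-\xi|^2/2$. Each maximum therefore falls short by at most $3d/(8m^2)$, and is attained at a grid point within $\sqrt{3d}/(2m)$ of $x$. It follows that we only need pairs of planes whose grid points are within $\sqrt{3d}/m$ of each other. There are $n=O_d(m^d)$ such pairs. After adding $3d/(8m^2)$ to $q$, we have

$$f\le q-p\le f+d/m^2.$$

If $m^2\ge50d$, Lemma 2 and Proposition 1 give error at most $100\mu d/m^2$ with $O_d(m^d)$ neurons. This proves the bound for all $N$ above a constant depending on $d$.

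For the remaining $N$, it suffices to reach error $200\mu$. Theorem 2 does so if $\mu\le1/100$. Otherwise, a network whose excitatory neuron never fires has error at most $2\le200\mu$. ∎

## 4 Smooth targets need only short weights

The comparator of Lemma 2 uses enormous integers. However, bursts can also multiply by counting, which only requires integers of polynomial size. This is enough to exploit smoothness beyond the second derivative, which the crossing cannot do even for the quadratic $f_0$.

For an integer $s\ge1$, let $\mathcal F_s$ be the set of $C^s$ functions $f:X\to[1,2]$ whose partial derivatives of orders $1,\dots,s$ are bounded by one in absolute value. The parameters of a network are $g_i$, $\gamma_i$, $D_i$ and the coefficients of $a_i$.

**Theorem 4.** *Assume the greedy rule, and let $1/\varepsilon\ge2$ be an integer. Every $f\in\mathcal F_s$ is approximated with error at most $\varepsilon$ by a network with margin at least $\varepsilon/100$ and $O(\varepsilon^{-d/s})$ neurons. Its parameters are rationals with $O(\log(1/\varepsilon))$ bits, and its long-run firing rate is polynomial in $1/\varepsilon$.*

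*Conversely, for small $\varepsilon$, reaching error $\varepsilon$ on all of $\mathcal F_s$ with $b$-bit parameters requires $\Omega(\varepsilon^{-d/s}/b)$ neurons. All implied constants depend only on $d$ and $s$.*

The proof is in Appendix D. For $s>2$, this network is polynomially smaller than the order $\varepsilon^{-d/2}$ that any fixed margin requires.

## 5 Discussion

We have determined, up to constants, how far the boundary-crossing construction can be improved within its own idealized model. At a fixed stability margin, its worst-case order $N^{-2/d}$ is optimal. Under the greedy rule, a smaller margin buys a proportional gain in accuracy, all the way to universality at fixed size.

The exponent $2/d$ is familiar from the approximation of convex bodies by polytopes (Dudley, 1974), and the midpoint argument in Theorem 1 is standard. The new steps are the passage from spiking dynamics to the crossing, in Lemma 1, and the construction showing that the factor lost in this passage is real.

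Universality at fixed size is known for feedforward networks with specially chosen activation functions (Maiorov and Pinkus, 1999; Yarotsky, 2021; Zhang et al., 2022). Cheng et al. (2026) reduced the size to the optimal $d+1$ hidden neurons with a purpose-built activation. Among spiking models, Maass (1996) showed that fixed networks can simulate Turing machines, without a constraint on rank. The approximation theorem of Nguyen et al. (2025) uses networks that grow with the accuracy. Theorem 2 reaches $d+O(1)$ with leaky integrate-and-fire neurons, Dale's law and rank two, and its output is reached from every initial state and then maintained.

Several ingredients are borrowed. Comparators are interval translation maps (Boshernitzan and Kornfeld, 1995). Storing a table as the remainders of one integer goes back to Gödel (1931), and Fan et al. (2026) used the Chinese remainder theorem for fixed-size feedforward networks. Shifting a grid to avoid its edges follows Lu et al. (2021). Diagonal shifts, of which each coordinate spoils at most one, also appear in Nagler (2026). Theorem 4 uses local Taylor polynomials as in Yarotsky (2017), and the counting argument of Kolmogorov and Tikhomirov (1959).

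Our constructions mark the limits of a model, and are not proposals for biological circuits. They use long instantaneous bursts and fine tuning, and we prove no robustness to noise or delays. They also depend on the gains $g_i$, which do not affect the boundaries and which Podlaski and Machens therefore fix by normalization. This dependence cannot be removed: for $d\ge3$, no fixed size is universal if gains are equal within each population (Appendix E). We have not determined the best accuracy with equal gains, or the exact universal size between $d$ and $d+8$.

## Appendix

### A Network parameters for Proposition 1

Put $\nu=3\mu/2\le3/4$ and $\kappa=1/(2d+2)$. Choose an integer $R\ge\max\{SH,\max_l|\partial_ub_l|\}$, where $S\ge1$, and put $\delta=\eta/R$. Let $A=6+\max_X|p+q|$, choose $c\ge30A/\varepsilon$, and put $J=\varepsilon c/6\ge5A$. We use the coordinates

$$w=c+p(x)+q(x)+u-v,\qquad \omega=w/\delta,\qquad h=\bar u(x)-u.$$

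An excitatory spike raises $w$ and lowers $h$ by its decoder. An inhibitory spike lowers $w$ by its decoder. With $b_0=0$, we define $L+5$ types of neurons.

| Type | Excess | Decoder |
|---|---|---|
| $E_1$ | $e_1=w+\nu h$ | $\kappa\delta$ |
| $E_2$ | $e_2=e_1+\frac18\big(w+(2R+\kappa)\delta\big)$ | $\delta$ |
| $E_3$ | $e_3=e_2+\frac18(w+H\delta)$ | $H\delta$ |
| $I_0$ | $w$ | $J$ |
| $I_l$, $1\le l\le L$ | $\sum_{j=0}^l(w-\delta b_j)$ | $\delta\Delta_l$ |
| $I_*$ | $(L+2)(w-h+\zeta/2)$ | $J$ |

For a shift zone, $\Delta_l\in\{1,\dots,H\}$ is congruent to $-\sigma_l$ modulo $H$. For a low zone, $\Delta_l=H+R$. For a high zone, $\Delta_l=H+R+\kappa$. We call a spike of $I_0$ or $I_*$ a *kick*.

Each excess has the form $g(w+\lambda h)$ plus an affine function of $(x,u)$, with $g>0$ and $|\lambda|\le1$. Moreover,

$$w+\lambda h=c+(1-\lambda)p+(1+\lambda)q+(1-\lambda)u-v.$$

Replacing $(p,q)$ by each pair $(p_k,q_k)$ gives $n$ neurons of the form (1), whose largest excess is the one in the table. We give these copies the same decoder and index the neurons type by type, in the order of the table. The copies then act as a single neuron.

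The excitatory types have $\lambda\in[4\nu/5,\nu]$, and so have slopes in $[1/4,\,1-6\mu/5]$. All inhibitory slopes are at least $1-\eta\ge1-\mu/5$. Since $1-6\mu/5\le(1-\mu)(1-\mu/5)$, the margin is at least $\mu$.

### B Network dynamics and proof of Proposition 1

Fix $x$. By the *threshold* of a type we mean the value of $w$ at which its excess vanishes. It is $-\nu h$ for $E_1$ and $h-\zeta/2$ for $I_*$. For $E_2$ and $E_3$, it is a weighted average of $-\nu h$ and numbers in $[-3\eta,0]$.

**The readout falls below the ceiling.** If $h\le\zeta/4$, then

$$h-\zeta/2<\min\{-\nu h,-3\eta\}.$$

In this case $I_*$ is above threshold whenever an excitatory neuron is, so no excitatory neuron fires. Excitatory decoders are at most $\eta<\zeta/4$. After a finite time, we therefore have $0\le u\le\bar u\le3$ forever. We only consider bursts that begin after this time.

The thresholds of $I_0,\dots,I_L$ are now non-negative. For $h\le\zeta/4$, the type $I_*$ has the lowest threshold and the largest gain, so no other type can fire. For $h>\zeta/4$, we have $\nu h>3\eta$.

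Comparing successive excesses shows that any spike not fired by $I_*$ is determined by $\omega$:

| Range of $\omega$ | $(-\infty,-2R-\kappa)$ | $[-2R-\kappa,-H)$ | $[-H,0)$ | $[b_l,b_{l+1})$ |
|---|---|---|---|---|
| Type that fires | $E_1$ | $E_2$ | $E_3$ | $I_l$ |

In particular, $\omega<H$, and hence $w<\eta$, at all times.

**Every burst ends with its first kick.** A burst starts either with $I_*$, or with $E_1$ at $w=-\nu h<-3\eta$. Excitatory spikes increase $e_1$. An inhibitory spike other than a kick occurs only for $h>\zeta/4$ and leaves $w\ge-2\eta$, so that $e_1>0$. The burst thus continues until a kick occurs. Until then, $w\in[-3,1]$. Afterwards, $w\le1-J<-3$, which is below every threshold.

**A burst runs the comparator.** We follow a burst that starts with $E_1$ at $u=u_0$, for as long as $I_*$ does not interrupt it. Spikes of $E_1$ bring $\omega$ into $[-2R-\kappa,-2R)$. Spikes of $E_2$ and one spike of $E_3$ then bring it into $[1-\kappa,1)$. At this point,

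$$u=u_1\le u_0+\nu(\bar u-u_0)+\delta.$$

In a shift zone, $I_l$ fires, followed by $E_3$ if $\omega$ has become negative. This adds $\sigma_l$ to $\omega$ modulo $H$. The fractional part of $\omega$ is unchanged, so the zone $[0,\frac12)$ of $I_0$ is not entered. The network thus performs one round, during which $u$ grows by at most $SH\delta\le\eta$.

The answer sends $\omega$ into $(-2R,-R)$. Spikes of $E_2$ and $E_3$ return it to $[0,1)$, and raise $u$ by an amount strictly between $\eta$ and $3\eta$. A low answer preserves the fractional part of $\omega$, and a high answer lowers it by $\kappa$. It first drops below $\frac12$ at the $(d+1)$-th high answer, after which $I_0$ fires. Until then, a new round begins after each return.

**A burst stops near the target.** Let $z$ be the value of $u$ at the kick. We claim that

$$f-\zeta\ \le\ z\ \le\ \max\{(1-\nu)u_0+\nu\bar u,\ f+\zeta\}+\nu\zeta.\tag{3}$$

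The intervals spanned by $u$ in successive rounds are separated by more than $\eta$. At most $d$ rounds therefore meet a blind spot.

If $I_0$ fires, one of the $d+1$ high answers came from a round that avoids the blind spots, so $z\ge f-\zeta$. If $I_*$ fires, then $h\le w+\zeta/2<\zeta$, so $z\ge\bar u-\zeta\ge f-\zeta$. This proves the lower bound.

At most $2d+1$ rounds start with $u\ge f+\zeta$, since at most $d$ of them answer low. A round and its return add at most $4\eta$ to $u$. Hence

$$z\le\max\{u_1,f+\zeta\}+(2d+2)\,4\eta=\max\{u_1,f+\zeta\}+\mu\zeta.$$

Since $\delta\le\mu\zeta/2$, the upper bound follows. An interruption by $I_*$, including one at the very start, only makes $z$ smaller.

**The leak closes the cycle.** Just before a kick, and at the start of the next burst, we have $|v-c|\le A$. A next burst does occur, since all subthreshold states have $v>c-A>0$. The leak divides both latents by the same factor. The next starting value $u_0'$ therefore satisfies

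$$1+\frac\varepsilon{12}\le\frac{c-A+J}{c+A}\le\frac z{u_0'}\le\frac{c+A+J}{c-A}\le1+\frac\varepsilon3,\tag{4}$$

where we used $J=\varepsilon c/6\ge5A$. By Eqs. (3) and (4), the readout eventually stays above

$$(f-\zeta)(1-\varepsilon/3)\ge f-\varepsilon/4-2\varepsilon/3>f-\varepsilon.$$

To bound it from above, put $r=(1-\nu)/(1+\varepsilon/12)$. We have

$$(1-\nu-r)f\ \ge\ \varepsilon/52\ \ge\ 3\varepsilon/200\ \ge\ \nu(\bar u-f),$$

so $rf+\nu\bar u\le f$. By Eqs. (3) and (4), successive peaks $z,z'$ obey

$$z'-f\le\max\{r(z-f),\zeta\}+\nu\zeta.$$

The peaks are bounded and $1-r\ge\nu$, so $\limsup(z-f)\le2\zeta<\varepsilon$. This proves Proposition 1. ∎

### C A comparator for continuous targets

**Proof of Lemma 2.** Choose an integer $M$ such that $|f(x)-f(x')|\le\zeta/3$ whenever $\|x-x'\|_\infty\le1/M$. Put

$$W=(M+1)^d,\qquad G=W!\,\lceil3/\zeta\rceil,\qquad o_i=2G+i(M+1),\qquad K=o_{d+1}+1.$$

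*Storing the table.* For $k\in\{0,\dots,M\}^d$, let

$$m_k=\sum_{i=1}^d(M+1)^{i-1}(o_i+k_i+1).$$

These are $W$ consecutive integers, all larger than $2G$. Choose multiples $r_k\in[0,2G]$ of $W!$ with $|r_k/G-f(k/M)|\le\zeta/3$.

For $k\ne k'$, the number $\gcd(m_k,m_{k'})$ is less than $W$, so it divides $r_k-r_{k'}$. By the Chinese remainder theorem for general moduli, there is an integer $Z\ge1$ such that $m_k$ divides $Z+r_k$ for every $k$. Since $0\le r_k<m_k$, the first multiple of $m_k$ that is at least $Z$ is $Z+r_k$.

*The zones.* Choose an integer $B\ge4(Z+KW+3G+1)/\eta$. Put

$$H=KB,\qquad Y=(K-1)B+Z,\qquad t_i=o_i+Mx_i+u/4.$$

The endpoints of the $d+3$ zones are

$$\tfrac12<Bt_1<\dots<Bt_d<Y<Y+1+Gu<H.$$

The last two zones answer high and low, in that order. In the other zones, the shift is

$$B+\sum_{i:\ \omega<Bt_i}(M+1)^{i-1}.$$

*Termination.* Write $\omega=\ell B+\rho$ with $0\le\rho<B$. Each step advances $\ell$ by one modulo $K$, and adds between $0$ and $W$ to $\rho$. The step from $\ell=0$ adds at least one, and the step from $\ell=K-1$ adds nothing. The round ends on the first visit to $\ell=K-1$ with $\rho\ge Z$. By induction, $\rho<Z+KW\le\eta B/4$ throughout, so $\rho$ never carries over into $\ell$. Every round ends within $KZ$ steps.

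*Correctness.* The $i$-th blind spot is the set of $u\in[0,3]$ for which $t_i$ has fractional part at most $\eta/4$. Since $t_i$ ranges over an interval of length $3/4<1-\eta/4$, this set is empty or an interval of length at most $\eta$.

On an interval $U$ that avoids the blind spots, $k_i=\lfloor Mx_i+u/4\rfloor$ is constant. Moreover, $\omega<Bt_i$ holds exactly when $\ell\le o_i+k_i$. Each pass from $\ell=0$ to $\ell=K-1$ therefore adds exactly $m_k$ to $\rho$.

A round that starts at $\phi\in[\frac12,1)$ thus ends at $\omega=Y+r_k+\phi$. It answers high exactly when $r_k+\phi<1+Gu$. Since $\|x-k/M\|_\infty\le1/M$, we have $|r_k/G-f(x)|\le2\zeta/3$. Also, $G\zeta/3\ge1$. Hence $u\ge f(x)+\zeta$ implies $Gu\ge r_k+1$, and the answer is high. Likewise, $u\le f(x)-\zeta$ implies $Gu\le r_k-1$, and the answer is low. ∎

### D A comparator for smooth targets

**Proof of Theorem 4.** We describe the comparator as a program with one register $\rho\in(0,B)$, where $B$ is an integer. Each line compares $\rho$ with a threshold in $(\frac12,B)$ that is affine in $(x,u)$. For each outcome, it either answers, or adds an integer to $\rho$ and moves to a specified line. Encoding line $\ell=0,1,\dots$ by $\omega=\ell B+\rho$ turns such a program into a comparator with two zones per line.

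Let $m=\lceil(K/\varepsilon)^{1/s}\rceil$, $M=m^s$ and $P=K'M^s$. Here $K$ and $K'$ are sufficiently large integers that depend only on $d$ and $s$. Put $B_1=2P$, $B_{l+1}=(M+2)B_l$ and $B=B_s$.

*Locating the input.* The program first adds $P$ to the register. A comparison with $P+1+M(x_i-k/m)$ then decides whether $x_i\ge k/m$, up to an error of $1/M$. A decision tree with $O(m^d)$ lines thus finds a grid cube of side $1/m$ within $1/M$ of $x$ in each coordinate. The Taylor polynomial of degree $s-1$ at the center of this cube equals $f(x)+O(1/M)$ at $x$. Its coefficients in the monomial basis are $O(1)$.

*Adding a monomial.* For each term $a\,x_{i_1}\cdots x_{i_r}$ of this polynomial, the program runs Loop(1), defined as follows.

- For $l\le r$, Loop($l$) has two stages. First, while $\rho<(Mx_{i_l}+1)B_l$, it runs Loop($l+1$) and then adds $B_l$. Second, while $\rho\ge B_l$, it subtracts $B_l$.
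- Loop($r+1$) adds $\lfloor aM^{s-r}\rfloor$.

The register always has the form $\rho_0+\sum_lc_lB_l$, with an accumulator $\rho_0\in(0,B_1)$ and integer counters $0\le c_l\le M+1$. To see this inductively, note that at each test of Loop($l$) the deeper counters vanish, and $\rho-c_lB_l\in(0,B_l)$. The first stage therefore runs strictly between $Mx_{i_l}$ and $Mx_{i_l}+2$ times. The second stage resets $c_l$ and changes nothing else. The additions to the accumulator have total absolute value $O(M^s)$, so it stays in $(0,2P)$ when $K'$ is large.

Since $r\le s-1$, each term adds $M^s\big(a\,x_{i_1}\cdots x_{i_r}+O(1/M)\big)$. At the end,

$$\rho=P+M^s\big(f(x)+O(1/M)\big).$$

The program answers high if $\rho<P+M^su$, and low otherwise. For large $K$, this is a comparator with tolerance $\varepsilon/4$, no blind spots and $O(m^d)=O(\varepsilon^{-d/s})$ zones.

*Size of the parameters.* We apply Proposition 1 with $p=0$, $q=2$ and $\mu=\varepsilon/100$. The numbers $L,H,S$ and the coefficients of $b_2,\dots,b_L$ are integers of size polynomial in $1/\varepsilon$. In Appendix A, the numbers $R$, $c$ and $1/\delta$ can then be chosen as such integers too. All parameters are therefore rationals with $O(\log(1/\varepsilon))$ bits. Eventually $u+v\le3+c+A+J$, while each spike adds at least $\kappa\delta$ to this sum. The long-run firing rate is at most the ratio of these two numbers, which is polynomial.

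*The converse.* There are $2^{O(Nb)}$ networks with at most $N$ neurons and $b$-bit parameters. For small $\varepsilon$, the cube accommodates $\Omega(\varepsilon^{-d/s})$ disjoint smooth bumps of height $3\varepsilon$ whose derivatives up to order $s$ are bounded by one. Adding any subset of them to the constant $1$ gives a function in $\mathcal F_s$. No network has error at most $\varepsilon$ on two of these functions. Hence $Nb=\Omega(\varepsilon^{-d/s})$. ∎

### E Networks with equal gains

**Proposition 2.** *Let $d\ge3$ and assume the greedy rule. For each $N$, the error on $f_0$ is bounded away from zero over all networks with at most $N$ neurons and equal gains within each population.*

**Proof.** With equal gains, the greedy rule selects the largest $a_i(x)+\gamma_iu$. The selection depends only on the signs of at most $N^2$ nonzero affine functions of $(x,u)$, whose coefficient vectors we normalize to unit length.

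Finitely many hyperplanes cannot cover the graph of $f_0$ over the interior of $X$. By compactness of the set of normalized coefficients, there is a radius $\varrho\in(0,1)$, depending only on $N$ and $d$, with the following property. For some ball $\mathcal B\subset X$ with radius $\varrho$ and center $x$, all these signs are constant on $\mathcal B\times[f_0(x)-\varrho,f_0(x)+\varrho]$. On this set, only one fixed neuron of each population can fire.

Since $d\ge3$, the ball has a diameter along which the functions $a_i$ of both neurons are constant. If the error is below $\varrho$, the tail of a trajectory for input $x$ is also a trajectory for every input on this diameter. The target $f_0$ varies by at least $\varrho^2/(2d)$ there. In either case, the error is at least $\varrho^2/(4d)$. ∎
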